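# Reducing the Loss of an Abstract Policy at a Nearly Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dearden and Boutilier proved that solving an abstraction of a Markov decision process, with reward span $\delta$ and discount factor $\beta$, gives a policy that loses at most $\beta\delta/(1-\beta)$. We show that, under the same hypotheses and without enlarging the abstraction, this bound can be multiplied by any $\varepsilon>0$ at a cost of $O(\varepsilon^{-p})$ simulated transitions per decision. Here
$$p=\max\{q,\ \ln(C_qm)/\ln(1/\gamma)\},$$
where $q\in(2,3]$ is arbitrary, $m$ is the number of actions that the abstract solution cannot rule out, and $\gamma\le\beta$ is the discount between decisions that it leaves open. The cost is independent of the number of atoms, the number of outcomes of an action and the range of the retained rewards. The result also covers inexact abstraction. The exponent is worst-case optimal within an absolute factor, which tends to one as $m$ grows. We also prove that exponent $2$ is unattainable at every discount factor.

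**Keywords:** Planning, Markov decision processes, abstraction, error bounds, simulation, lower bounds

## 1 Introduction

A planning problem described by propositional rules can have far too many states to enumerate. Dearden and Boutilier [6] proposed deleting the less important atoms, solving the smaller Markov decision process (MDP) that remains, and executing its policy in the original problem. Their main result, Theorem 3.9, bounds the loss by $\beta\delta/(1-\beta)$. Their Theorem 5.3 allows a transition error $\Delta$ and gives the bound
$$B=\frac{\beta(\delta+\Delta)}{1-\beta}.$$
Later work extended such bounds to other notions of similarity [17, 19, 1, 4] and sharpened their dependence on transition error [14]. For a fixed abstraction, these guarantees cannot be driven to zero.

We ask how much computation it takes to replace $B$ by $\varepsilon B$. Retaining more atoms can be very expensive. If $n$ equally weighted objectives were deleted, then $(1-\varepsilon)n$ of them must be restored, and the abstract state space grows by a factor $2^{(1-\varepsilon)n}$. The other remedy in [6] is search from the current state. Its cost depends on the number $b$ of outcomes of an action, which can itself be exponential in the length of the action's description.

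Sampling offers a third route. Table 1 lists the best worst-case results known to us. The closest is the multilevel method of Beck, Jentzen, Kleinberg and Kruse [2], whose cost is polynomial in $1/\varepsilon$ and independent of $b$. They do not optimize the exponent, and the entry shown is our estimate for their scheme as $\beta\to1$.

| Method | Exponent of $1/\varepsilon$ in the cost |
|---|---|
| Full-width search [6] | $\ln(bm)/\ln(1/\beta)$ |
| Sparse sampling [12] | grows like $\ln(1/\varepsilon)$ |
| TrailBlazer [10] | $\max\{2,\ \ln(bm)/\ln(1/\beta)\}$ |
| Multilevel fixed-point method [2] | of order $\ln\big(m/(1-\beta)\big)/(1-\beta)$ |
| **Theorem 4.3** | $\max\{q,\ \ln(C_qm)/\ln(1/\gamma)\}$, with $\gamma\le\beta$ |

*Table 1: The cost of reducing the loss by a factor $\varepsilon$, with $m$ actions.*

Our bound replaces the branching factor $b$ by a constant that depends on neither the horizon nor the number of actions. It also uses the abstract solution to replace $\beta$ by $\gamma$. When the abstraction leaves decisions open rarely enough, the exponent is close to $2$, however long the horizon.

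In Section 2, we describe the model. In Section 3, we isolate the decisions that the abstraction leaves open, using reward shaping [16], action elimination [15] and rollout [3]. In Section 4, we prove the improved bound. The construction alternates two known devices, multilevel Monte Carlo [11, 9] and elimination tournaments [8, 7]. Multilevel estimators have been nested before [2, 18]. Our contribution there is a recursion that costs only a factor $O(m)$ per level.

In Section 5, we turn to lower bounds. Bubeck and Munos [5] showed that the exponent for open-loop planning is $\max\{2,\ln m/\ln(1/\beta)\}$. Our upper bound approaches this value for large $m$. We prove that the true exponent is strictly larger than it whenever $m\beta^2\le1$. Section 6 lists what remains open.

## 2 Markov Decision Processes and their Abstractions

### 2.1 Abstract MDPs

An MDP has finite sets $\mathcal S$ of states and $\mathcal A$ of actions, transition probabilities $\Pr(t|a,s)$, a reward function $R$ and a discount factor $\beta\in(0,1)$. The value of a policy is $V_\pi(s)=\mathbb E\sum_{i\ge0}\beta^iR(s_i)$, and $V^*$ is the optimal value. The *loss* of $\pi$ is $\max_s\,(V^*(s)-V_\pi(s))$.

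An abstraction partitions $\mathcal S$ into clusters. We write $\widetilde s$ for the cluster of $s$. The abstract MDP has rewards $\widetilde R$, transition probabilities $\Pr(\widetilde t|a,\widetilde s)$, optimal value $\widetilde V$ and an optimal policy $\widetilde\pi$, which we also regard as a concrete policy. Put
$$D(s,a)=\sum_t\Pr(t|a,s)\widetilde V(\widetilde t)-\sum_{\widetilde t}\Pr(\widetilde t|a,\widetilde s)\widetilde V(\widetilde t).$$
We assume only that, for all $s$ and $a$,
$$|R(s)-\widetilde R(\widetilde s)|\le\delta/2,\qquad |D(s,a)|\le\Delta/2. \tag{1}$$

An abstraction is *exact* if each state moves to each cluster with the abstract probability. This is the setting of Theorem 3.9 of [6], and there $D=0$ and $\Delta=0$. The inexact abstractions of their Section 5 satisfy (1) with their value of $\Delta$. We assume $B>0$, since otherwise $\widetilde\pi$ is optimal.

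### 2.2 Simulation

A *call* at $(s,a)$ returns a successor $t$ drawn from $\Pr(\cdot|a,s)$, its reward $R(t)$ and the number $D(s,a)$. For an exact abstraction this is an ordinary simulated transition.

The probabilistic STRIPS description assumed in [6] already supplies such calls. One draws an effect for each aspect of the action and applies these effects to $s$. For an inexact abstraction, $D(s,a)$ is a sum over clusters, so it too is computed without enumerating concrete states.

## 3 The Decisions that an Abstraction Leaves Open

### 3.1 Removing the Abstract Value

Define the *gap* of an action by
$$g(s,a)=\widetilde V(\widetilde s)-\widetilde R(\widetilde s)-\beta\sum_{\widetilde t}\Pr(\widetilde t|a,\widetilde s)\widetilde V(\widetilde t).$$
Gaps are nonnegative, and the action chosen by $\widetilde\pi$ has gap zero. An action is a *candidate* at $s$ if $g(s,a)<B$. Also define
$$Y(s,a,t)=\frac12+\frac{R(t)-\widetilde R(\widetilde t)+D(s,a)}{\delta+\Delta},\qquad
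\psi(s)=\widetilde V(\widetilde s)+R(s)-\widetilde R(\widetilde s)-\frac B2 .$$
By (1), $Y$ lies in $[0,1]$.

**Lemma 3.1** *For every policy, $V_\pi=\psi+B\,U_\pi$, where*
$$U_\pi(s)=\mathbb E\sum_{i\ge0}\beta^i\Big[(1-\beta)Y(s_i,a_i,s_{i+1})-\frac{g(s_i,a_i)}B\Big]. \tag{2}$$
*The optimal value $U^*$ satisfies $0\le U_{\widetilde\pi}\le U^*\le1$, and some optimal stationary policy uses only candidates.*

**Proof** Since $(1-\beta)B=\beta(\delta+\Delta)$, substitution gives
$$R(s)+\beta\,\mathbb E\psi(t)-\psi(s)=(1-\beta)B\,\mathbb EY(s,a,t)-g(s,a).$$
Multiplying the identity at stage $i$ by $\beta^i$ and summing proves (2). Every $U_\pi$ is at most $1$, and $U_{\widetilde\pi}\ge0$ because $\widetilde\pi$ has zero gaps.

An action with $g\ge B$, followed by optimal play, has $U$-value at most $(1-\beta)-1+\beta=0$. It is therefore no better than the action of $\widetilde\pi$. ■

The inequality $U^*-U_{\widetilde\pi}\le1$ is the bound of [6].

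### 3.2 Contested States

A state is *contested* if it has at least two candidates. This depends only on its cluster. If no state is contested, $\widetilde\pi$ is optimal, so we assume that some state is.

**Definition 3.1** Let $m\le|\mathcal A|$ be the largest number of candidates at any state. Suppose that a candidate is executed at a contested state and $\widetilde\pi$ is followed afterwards. Let $\tau\ge1$ be the first later stage with a contested state, or $\infty$ if there is none. An *effective discount* is a number $\gamma\in(0,\beta]$ such that $\mathbb E\beta^\tau\le\gamma$ for every such state and candidate.

The choice $\gamma=\beta$ is always valid. For an exact abstraction, the clusters visited under $\widetilde\pi$ form a Markov chain, so the numbers $\mathbb E\beta^\tau$ are found by solving one linear system over the clusters. Thus $m$ and $\gamma$ are known before any simulation takes place.

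A *run* from a contested state $s$ and a candidate $a$ proceeds as follows.

1. Make a call at the current state and action.
2. With probability $1-\beta$, stop and return the number $Y$ of this transition.
3. Otherwise, if the new state is contested, stop and return that state.
4. Otherwise, go to Step 1 with the new state and the action of $\widetilde\pi$.

A run makes at most $1/(1-\beta)$ calls in expectation. Its outcome $Z$ is a state with probability $\mathbb E\beta^\tau\le\gamma$.

Let $f$ be a function on contested states, extended to numbers by $f(z)=z$. Define
$$Q_f(s,a)=\mathbb Ef(Z)-g(s,a)/B,\qquad (\mathcal Tf)(s)=\max_{a\text{ a candidate}}Q_f(s,a).$$
For a stationary, possibly randomized policy $\pi$ that uses only candidates, let $(\mathcal T_\pi f)(s)=\sum_a\pi(a|s)Q_f(s,a)$.

Both operators are monotone $\gamma$-contractions. Splitting (2) at stage $\tau$ shows that their fixed points are the restrictions of $U^*$ and $U_\pi$ to contested states. Set $U_0=U_{\widetilde\pi}$ and $U_{d+1}=\mathcal TU_d$.

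**Lemma 3.2** *Each $U_d$ takes values in $[0,1]$. If $\mathcal T_\pi U_d\ge\mathcal TU_d-\theta$ for some $\theta\ge0$, then for any $s\in\mathcal S$,*
$$V^*(s)-V_\pi(s)\le B\Big(\gamma^{d+1}+\frac\theta{1-\gamma}\Big).$$

**Proof** We have $U_0=\mathcal T_{\widetilde\pi}U_0\le U_1$. Monotonicity gives $0\le U_0\le U_1\le\dots\le U^*\le1$, and contraction gives $U^*-U_{d+1}\le\gamma^{d+1}$. Moreover,
$$\mathcal T_\pi U_{d+1}\ge\mathcal T_\pi U_d\ge U_{d+1}-\theta.$$
Iterating $\mathcal T_\pi$ yields $U_\pi\ge U_{d+1}-\theta/(1-\gamma)$. This proves the bound at contested states.

From any other state, $\pi$ and the optimal policy of Lemma 3.1 agree until a contested state is reached. The difference of their values is therefore the expected discounted difference at that state. ■

## 4 Improving the Error Bound

By Lemma 3.2, it suffices to find a candidate that nearly maximizes $Q_{U_d}(s,\cdot)$. Fix $q\in(2,3]$ and write $\|X\|=(\mathbb EX^2)^{1/2}$.

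**Definition 4.1** A quantity $x$ has *price* $K$ if there is a procedure that, given any $\eta>0$, returns $\widehat x$ with $\|\widehat x-x\|\le\eta$ using at most $K\eta^{-q}/(1-\beta)$ calls in expectation. We call $\eta$ the *accuracy*. A function has price $K$ if one procedure achieves this for all of its values.

Each invocation of a procedure uses fresh randomness. The next two lemmas show that expectation and maximization change the price but preserve the power $q$.

### 4.1 Averaging over Outcomes

**Lemma 4.1** *If $f$ takes values in $[0,1]$ and has price $K$, then $Q_f$ has price $c_1(\gamma^qK+1)$, where $c_1=2000/(q-2)^2$.*

**Proof** The gap is known, so we need only estimate $\mathbb Ef(Z)$. If $\eta\ge1/2$, the estimate $1/2$ suffices.

Otherwise put $\eta_\ell=2^\ell\eta/(2\gamma)$, and let $L\ge0$ be the least index with $\eta_L\ge1/2$. For a state $z$, let $F_\ell(z)$ estimate $f(z)$ with accuracy $\eta_\ell$, taking $F_L(z)=1/2$. For a number $z$, let $F_\ell(z)=z$. Then
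$$\mathbb EF_0(Z)=\mathbb EF_L(Z)+\sum_{\ell<L}\mathbb E\big[F_\ell(Z)-F_{\ell+1}(Z)\big]. \tag{3}$$

Put $r=(q+2)/2$ and $\kappa=\sum_{\ell\ge0}2^{-(q-2)\ell/2}$. Concavity of $x\mapsto1-2^{-x/2}$ gives $\kappa\le3.42/(q-2)$. We estimate the terms of (3) by independent sample means. The first term uses $\lceil\eta^{-2}\rceil$ runs, and term $\ell$ of the sum uses
$$n_\ell=\lceil9\kappa2^{r\ell}/\gamma\rceil\le10\kappa2^{r\ell}/\gamma$$
runs. Both estimates in a difference are evaluated at the same outcome $Z$.

*Error.* The bias is at most $\gamma\eta_0=\eta/2$. The first sample mean has variance at most $\eta^2/4$. A difference vanishes unless $Z$ is a state, so its second moment is at most $\gamma(3\eta_\ell)^2$. The remaining variance is therefore at most
$$\sum_{\ell<L}\frac{9\gamma\eta_\ell^2}{n_\ell}\le\frac{\eta^2}{4\kappa}\sum_{\ell\ge0}2^{(2-r)\ell}=\frac{\eta^2}4 .$$
The mean squared error is at most $3\eta^2/4$.

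*Cost.* We count in units of $1/(1-\beta)$ calls. The estimates of $f$ have expected cost at most
$$\sum_{\ell<L}n_\ell\,\gamma\cdot2K\eta_\ell^{-q}\le20\kappa K(2\gamma/\eta)^q\sum_{\ell\ge0}2^{(r-q)\ell}\le160\kappa^2\gamma^qK\eta^{-q}.$$
If $L\ge1$, then $2^{L-1}<\gamma/\eta$, so $\sum_{\ell<L}n_\ell\le14\kappa\gamma^{r-1}\eta^{-r}$. Hence the runs themselves cost at most $(14\kappa+2)\eta^{-q}$. Both $160\kappa^2$ and $14\kappa+2$ are at most $c_1$. ■

### 4.2 Choosing among Actions

**Lemma 4.2** *Suppose that each of at most $m$ numbers $Q_a$ has price $K$, and let $c_2=250000$. With at most $c_2mK\eta^{-q}/(1-\beta)$ expected calls, one can select $\widehat a$ with $\|\max_aQ_a-Q_{\widehat a}\|\le\eta/2$ and also estimate $\max_aQ_a$ with accuracy $\eta$.*

**Proof** We hold a knockout tournament. In round $j=0,1,\dots$, pair the survivors, allowing one bye. Estimate each paired number afresh with accuracy $\eta_j=(\eta/24)(5/6)^j$, and keep the member of each pair with the larger estimate. When one survivor $\widehat a$ remains, estimate it once more with accuracy $\eta/2$.

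In round $j$, the largest true value among the survivors falls only if its holder loses. It then falls by at most the sum of the two absolute errors in that match. This fall has norm at most $2\eta_j$. Since $\sum_j2\eta_j=\eta/2$, both error bounds follow from the triangle inequality.

If round $j$ is played, it has $\lceil m/2^j\rceil\le2m/2^j$ or fewer participants. The total price is at most
$$2mK\cdot24^3\sum_{j\ge0}\Big(\frac{(6/5)^3}2\Big)^j+8K\le c_2mK.\qquad ■$$

### 4.3 The Main Result

**Theorem 4.3** *Assume (1). Let $q\in(2,3]$, $C_q=10^9/(q-2)^2$ and*
$$p=\max\Big\{q,\ \frac{\ln(C_qm)}{\ln(1/\gamma)}\Big\}.$$
*For every $\varepsilon\in(0,1)$ there is a stationary randomized policy $\pi$ such that, for any $s\in\mathcal S$,*
$$V^*(s)-V_\pi(s)\le\varepsilon\,\frac{\beta(\delta+\Delta)}{1-\beta}. \tag{4}$$
*At uncontested states $\pi$ follows the abstract policy. At a contested state, its expected number of calls is at most*
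$$N=\frac{(C_qm)^2p^3}{(1-\beta)(1-\gamma)^3}\;\varepsilon^{-p}.$$

**Proof** A run of $\widetilde\pi$ that omits Step 3 returns a number in $[0,1]$ with mean $U_0(s)$. For $\eta<1/2$, averaging $\lceil1/(4\eta^2)\rceil\le\eta^{-q}$ such runs gives accuracy $\eta$. Thus $U_0$ has price $K_0=1$.

Put $\Gamma=c_1c_2m=C_qm/2$. By Lemmas 4.1 and 4.2, $U_{d+1}$ has price
$$K_{d+1}=\Gamma(\gamma^qK_d+1).$$
The definition of $p$ gives $\Gamma\gamma^q\le\frac12\gamma^{q-p}$ and $\gamma^{q-p}\ge1$. By induction, $K_d\le2\Gamma\gamma^{(q-p)d}$.

Let $d\ge0$ be least such that $\gamma^{d+1}\le\varepsilon p/(p+1)$, and put $\eta=2(1-\gamma)\varepsilon/(p+1)$. At a contested state $s$, let $\pi$ execute the candidate that Lemma 4.2 selects from the numbers $Q_{U_d}(s,a)$. Its expected shortfall is at most $\eta/2$. Lemma 3.2 then bounds the loss by
$$B\Big(\frac{\varepsilon p}{p+1}+\frac\varepsilon{p+1}\Big)=\varepsilon B.$$

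A decision takes at most $K_{d+1}\eta^{-q}/(1-\beta)$ expected calls. By the choice of $d$, we have $\gamma^d>\varepsilon p/(p+1)$. Hence $\gamma^{(q-p)d}\le e\,\varepsilon^{q-p}$ and $K_{d+1}\le3e\Gamma^2\varepsilon^{q-p}$. Since $p>2$,
$$\eta^{-q}\le(3p/4)^3(1-\gamma)^{-3}\varepsilon^{-q}.$$
The product gives at most $N$ calls, because $e(3/4)^4<1$. ■

The policy in [6] is deterministic. Ours can be made so for an extra factor of order $\ln(m|\mathcal S|)$, which is linear in the number of atoms. Here we assume that the simulator uses random numbers that we supply, as a STRIPS simulator can.

**Corollary 4.4** *Let $\zeta\in(0,1)$ and let $J\ge8\ln(m|\mathcal S|/\zeta)$ be an odd integer. One table of random numbers, drawn in advance, defines a deterministic stationary policy that never makes more than $JN$ calls per decision. With probability at least $1-\zeta$, this policy satisfies (4) at all states simultaneously.*

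**Proof** Keep $d$ and $\eta$ as above. Estimate each $Q_{U_d}(s,a)$ independently $J$ times with accuracy $\eta/12$. Abort an estimate, returning $0$, if it would exceed eight times the bound on its expected cost. Execute the candidate with the largest median. This takes at most $JN$ calls, since $8\cdot12^3\le c_2$.

Each estimate is within $\eta/4$ of its target with probability at least $1-\frac19-\frac18>\frac34$. By Hoeffding's inequality, a median misses this tolerance with probability at most $e^{-J/8}$. Use the same table at every state, and take a union bound over states and candidates. If no median misses, Lemma 3.2 applies with $\theta=\eta/2$. ■

The abstraction enters Theorem 4.3 in three ways. It reduces the scale of the error from the full range of values to $B$, it reduces the actions to the candidates, and it replaces $\beta$ by $\gamma$. In particular, if $C_qm\gamma^q\le1$, then $p=q$ for every $\beta$.

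## 5 Limits on Further Improvement

Fix $m\ge2$ and $\beta$. Consider planners that guarantee loss at most $\varepsilon B$ for every exact abstraction of every MDP with $m$ actions, using $O(\varepsilon^{-p})$ expected calls per decision. The implied constant may depend on $m$ and $\beta$, but not on the MDP. Planners may randomize, remember the past and make calls at any state. Let $p^*(m,\beta)$ be the infimum of the attainable exponents $p$.

Our examples are trees with absorbing leaves. Leaves have reward $0$ or $\delta$, and inner states have reward $0$. There is a single cluster, so $\gamma=\beta$. We reveal the transitions to the planner in advance. A call then tells it at most the reward of one leaf, which we say it *reads*.

### 5.1 The Number of Actions

The following bound is the standard hidden-leaf argument [12, 5]. We include it for completeness.

**Proposition 5.1** $p^*(m,\beta)\ge\ln m/\ln(1/\beta)$.

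**Proof** Take a deterministic $m$-ary tree of depth $d$, and give reward $\delta$ to one uniformly chosen leaf. The root has value $\beta^{d-1}B$. For $\varepsilon=\beta^{d-1}/2$, the planner must reach this leaf with probability at least $1/2$.

If it makes at most $N$ expected calls per decision, it reads more than $4dN$ leaves on the way with probability at most $1/4$. It therefore succeeds with probability at most $1/4+(4dN+1)/m^d$. Hence $4dN+1\ge m^d/4$, and we let $d\to\infty$. ■

With $d=1$ and no calls, the same example forces a loss of at least $B/2$. Some use of the concrete problem is therefore necessary in Theorem 4.3 once $\varepsilon<1/2$.

### 5.2 The Monte Carlo Rate

We now show that the condition $q>2$ cannot be removed. The hard instances hide small differences between actions at many scales at once. Symmetric mixtures of this kind are familiar from lower bounds for nonsmooth functionals [13]. We arrange for their effect to multiply from one level of the tree to the next.

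Fix an integer $L\ge2$ and put $\alpha=2^{-L}/(4L)$. Writing $[x]$ for a unit mass at $x$, define
$$\nu=\frac12[0]+\frac1{4L}\sum_{j=1}^L\big([2^{-j}]+[-2^{-j}]\big),\qquad
\mu=\alpha\sum_{j=1}^L2^j\big([2^{-j}]+[-2^{-j}]-2[0]\big).$$
The measure $\mu$ has total mass zero and $|\mu|\le\nu$, so $\nu\pm\mu$ are probability distributions. Also $\int\max(\phi,0)\,d\mu(\phi)=\alpha L$.

**Definition 5.1** A tree of height $0$ and *sign* $\xi\in\{-1,1\}$ is a leaf with reward $\delta(1+\xi)/2$. To generate a tree of height $n+1$ and sign $\xi$, draw $\phi$ from $\nu+\xi\mu$ and draw an action $a^*$ uniformly. Each action at the root leads uniformly to $b$ subtrees of its own, each of height $n$. Given $a^*$ and $\phi$, these subtrees are independent. Their signs have mean $\phi$ under $a^*$ and mean $0$ under the other actions.

**Lemma 5.2** *Measure values in units of $\delta/(1-\beta)$. As $b\to\infty$, the expected optimal value of a tree of height $n$ and sign $\xi$ tends to $v_n+\xi h_n$, where $v_n$ does not depend on $\xi$ and $h_n=\frac12(\beta\alpha L)^n$.*

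**Proof** For $n=0$, take $v_0=1/2$. At height $n+1$, the law of large numbers shows that the average subtree value tends in probability to $v_n+\phi h_n$ under $a^*$, and to $v_n$ under every other action. The root value thus tends to $\beta(v_n+h_n\max(\phi,0))$. Values are bounded, so we may integrate against $\nu+\xi\mu$. This gives $h_{n+1}=\beta\alpha Lh_n$. ■

**Lemma 5.3** *Give a tree of height $n$ a uniformly random sign $\xi$. Suppose that an adaptive randomized procedure reads $T$ leaves, and let $M$ be the conditional mean of $\xi$ given its transcript. Then*
$$\mathbb EM^2\le I_n\,\mathbb ET,\qquad\text{where } I_n=(3500L\alpha^2/m)^n.$$

**Proof** We may assume that no leaf is read twice, so all stopping times below are bounded. The case $n=0$ is immediate. Assume the claim for height $n$ and consider height $n+1$.

*A reference distribution.* Let $P_0$, with expectation $\mathbb E_0$, be the law under which all subtrees of the root have independent uniform signs. Let $M_{ai}$ be the conditional mean under $P_0$ of the sign of subtree $i$ of action $a$, regarded as a process indexed by the number of reads.

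Given the procedure's random choices, a transcript is an intersection of events that each concern one subtree. The subtrees are therefore conditionally independent. It follows that the martingales $M_{ai}$ move one at a time. It also follows that, given $a^*=a$ and $\phi$, the likelihood ratio of the transcript with respect to $P_0$ is
$$\Lambda_a(\phi)=\prod_i(1+\phi M_{ai}).$$
Put $W_a=\sum_iM_{ai}$ and $S_a=\sum_iM_{ai}^2$. For $|\phi|\le1/2$, the inequalities $x-x^2\le\ln(1+x)\le x$ give
$$\phi W_a-\phi^2S_a\le\ln\Lambda_a(\phi)\le\phi W_a. \tag{5}$$

Unless stated otherwise, processes are evaluated after the last read. Apply the induction hypothesis to each subtree, treating the others as private randomness. Summing gives
$$\sum_a\mathbb E_0S_a\le I_n\,\mathbb E_0T. \tag{6}$$
The $M_{ai}$ start at zero and move one at a time, so they are orthogonal and $\mathbb E_0W_a^2=\mathbb E_0S_a$. Let $\rho_a$ be the maximum over time of $(W_a^2+S_a)^{1/2}$. Doob's inequality, applied to $W_a$ and to each $M_{ai}$, gives
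$$\mathbb E_0\rho_a^2\le8\,\mathbb E_0S_a. \tag{7}$$

*The sign of the root.* Put $X_a=\int\Lambda_a\,d\mu$ and $G_a=\int\Lambda_a\,d\nu$. The true law of the transcript has density $\frac1m\sum_aG_a$ with respect to $P_0$, and $M=\sum_aX_a/\sum_aG_a$. By Cauchy–Schwarz,
$$\mathbb EM^2\le\frac1m\sum_a\mathbb E_0\big[X_a^2/G_a\big]. \tag{8}$$
Fix $a$ and drop it from the notation. With $\lambda_j=\Lambda(2^{-j})+\Lambda(-2^{-j})$, we have
$$X=\alpha\sum_j2^j(\lambda_j-2),\qquad G=\frac12+\frac1{4L}\sum_j\lambda_j.$$

*Splitting the scales.* If $2^j\ge\rho$, then (5) gives
$$2e^{-4^{-j}S}\le\lambda_j\le2\cosh(2^{-j}W),$$
and so $|\lambda_j-2|\le2\cdot4^{-j}\rho^2$. These indices contribute at most $4\alpha\rho$ to $|X|$. For the other indices, $\sum_{2^j<\rho}2\cdot2^j\le4\rho$. Consequently
$$|X|\le\alpha\Big(8\rho+\sum_{2^j<\rho}2^j\lambda_j\Big).$$
Using $G\ge1/2$ for the first term and Cauchy–Schwarz for the second, we obtain
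$$X^2/G\le\alpha^2\Big(256\rho^2+8L\sum_{2^j<\rho}4^j\lambda_j\Big).$$

Consider the first time at which $W^2+S>4^j$. One read changes $W$ by at most $2$, so at that time $|W|\le2^j+2\le2^{j+1}$ and $\lambda_j\le2\cosh2<8$. Since $\lambda_j$ is a martingale under $P_0$, optional stopping gives
$$\mathbb E_0\big[\lambda_j\mathbf 1\{\rho>2^j\}\big]\le8P_0(\rho>2^j).$$
Together with $\sum_{2^j<\rho}4^j\le\frac43\rho^2$ and $L\ge2$, this yields
$$\mathbb E_0[X^2/G]\le\alpha^2\big(256+\tfrac{256}3L\big)\mathbb E_0\rho^2\le214L\alpha^2\,\mathbb E_0\rho^2. \tag{9}$$

Finally, $\phi=0$ has probability $1/2$, so $\mathbb E_0T\le2\,\mathbb ET$. Combining (6)–(9) gives $\mathbb EM^2\le(3424L\alpha^2/m)I_n\,\mathbb ET$. ■

**Theorem 5.4** *For all $m\ge2$, $\beta\in(0,1)$ and integers $L\ge2$,*
$$p^*(m,\beta)\ge2+\frac{\ln(m\beta^2L/3500)}{\ln(2^{L+2}/\beta)}.$$
*In particular, $p^*(m,\beta)>2$.*

**Proof** Build a root at which each action leads uniformly to $b$ independent trees of height $n$. Their signs have mean $\phi\in\{-\frac12,\frac12\}$ under the first action and mean $0$ under the others.

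Call the first decision *wrong* if it selects the first action when $\phi<0$, or another action when $\phi>0$. By Lemma 5.2 and the law of large numbers, a wrong decision costs at least $h_nB/3$ on a set of instances whose probability tends to $1$ as $b\to\infty$.

Suppose a planner achieves $\varepsilon=h_n/30$ with at most $N$ expected calls per decision. For large $b$, it is wrong with probability at most $1/8$ under either value of $\phi$. Cut off its first decision if it would exceed $8N$ reads. It is now wrong with probability at most $1/4$. The two transcript laws $P_{1/2}$ and $P_{-1/2}$ must therefore be at total variation distance at least $1/2$.

On the other hand, (5), (6) and $\mathbb E_0W_1=0$ give
$$\mathrm{KL}(P_0\,\|\,P_\phi)=-\mathbb E_0\ln\Lambda_1(\phi)\le\tfrac14\mathbb E_0S_1\le2NI_n.$$
By Pinsker's inequality and the triangle inequality, the distance is at most $2\sqrt{NI_n}$. Hence $N\ge1/(16I_n)$.

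Letting $n\to\infty$ gives
$$p^*\ge\frac{\ln\big(m/(3500L\alpha^2)\big)}{\ln\big(1/(\beta\alpha L)\big)}.$$
This is the stated bound, because $\alpha L=2^{-L-2}$. It exceeds $2$ when $L>3500/(m\beta^2)$. ■

**Corollary 5.5** *Let $p_0=\max\{2,\ln m/\ln(1/\beta)\}$. Then $p_0\le p^*(m,\beta)\le31p_0$. As $m\to\infty$, uniformly in $\beta$,*
$$p^*(m,\beta)=\Big(1+O\Big(\frac{\ln\ln m}{\ln m}\Big)\Big)p_0 .$$
*If $m\beta^2\le1$, then $p^*(m,\beta)>p_0$.*

**Proof** The lower bounds are Proposition 5.1 and Theorem 5.4. Theorem 4.3 with $\gamma=\beta$ gives
$$p^*/p_0\le\max\{q/2,\ 1+\ln C_q/\ln m\}.$$
Take $q=3$ for the first upper bound and $q=2+1/\ln m$ for the second. ■

## 6 Concluding Remarks

### 6.1 Summary

The error bounds of Dearden and Boutilier, for both exact and inexact abstraction, can be reduced by any factor $\varepsilon$ while the abstraction stays fixed. The improved policy departs from the abstract one only at contested states. There it uses a number of simulated transitions that is polynomial in $1/\varepsilon$ and independent of the size of the concrete state space. The worst-case exponent is optimal within an absolute factor, and asymptotically optimal as the number of actions grows.

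### 6.2 Future Directions

Our results concern rates. The constant $C_q$ is large, we have not tried to minimize it, and we make no claim about practical performance. The exact value of $p^*(m,\beta)$ for fixed $m$ and $\beta$ remains open.

The exponent in Theorem 4.3 also uses the abstract gaps only to decide which actions are candidates. An optimal policy cannot often choose actions with large gaps, so their sizes may permit a smaller exponent for particular abstractions.

## References

[1] D. Abel, D. E. Hershkowitz, and M. L. Littman. Near optimal behavior via approximate state abstraction. In *ICML*, 2016.

[2] C. Beck, A. Jentzen, K. Kleinberg, and T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv preprint, 2023.

[3] D. P. Bertsekas. *Rollout, Policy Iteration, and Distributed Reinforcement Learning*. Athena Scientific, 2020.

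[4] B. Bozkurt, A. Mahajan, A. Nayyar, and Y. Ouyang. Model approximation in MDPs with unbounded per-step cost. arXiv:2402.08813, 2024.

[5] S. Bubeck and R. Munos. Open loop optimistic planning. In *COLT*, 2010.

[6] R. Dearden and C. Boutilier. Abstraction and approximate decision-theoretic planning. *Artificial Intelligence*, 89:219–283, 1997.

[7] E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7:1079–1105, 2006.

[8] U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 23:1001–1018, 1994.

[9] M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56:607–617, 2008.

[10] J.-B. Grill, M. Valko, and R. Munos. Blazing the trails before beating the path: Sample-efficient Monte-Carlo planning. In *NIPS*, 2016.

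[11] S. Heinrich. Multilevel Monte Carlo methods. In *Large-Scale Scientific Computing*, 2001.

[12] M. Kearns, Y. Mansour, and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49:193–208, 2002.

[13] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253, 1999.

[14] S. Lobel and R. Parr. An optimal tightness bound for the simulation lemma. arXiv:2406.16249, 2024.

[15] J. MacQueen. A test for suboptimal actions in Markovian decision problems. *Operations Research*, 15:559–561, 1967.

[16] A. Y. Ng, D. Harada, and S. Russell. Policy invariance under reward transformations: Theory and application to reward shaping. In *ICML*, 1999.

[17] B. Ravindran and A. G. Barto. Approximate homomorphisms: A framework for non-exact minimization in Markov decision processes. In *KBCS*, 2004.

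[18] Y. Syed and G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. In *ICML*, 2023.

[19] J. Taylor, D. Precup, and P. Panangaden. Bounding performance loss in approximate MDP homomorphisms. In *NIPS*, 2008.
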